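# Sharp Power Bounds for Jump Tests in Diffusion Processes with Rapidly Changing Volatility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a diffusion-type process observed without noise at spacing $1/n$, and a single jump at an independent, uniformly distributed time. Assume that the diffusion coefficient of log-volatility is at most $\kappa\sqrt n/\ln n$, that the time-varying leverage is at most $\bar\rho$ in absolute value, and that the drifts obey suitable bounds. For fixed $\kappa$, we show that the smallest jump detectable uniformly over this class is $\Gamma(\kappa,\bar\rho)\sqrt{\ln n/n}$ times the spot volatility. We determine the constant $\Gamma$. It exceeds the classical value $\sqrt2$, and allowing leverage makes it strictly larger. If $\kappa\to\infty$ with $\kappa=o((\ln n)^{3/2})$, the constant is replaced by $\exp\{(1+o(1))(9\kappa^2/32)^{1/3}\}$.

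Keywords: High Frequency Data, Jump, Volatility of Volatility, Leverage, Detection Boundary.

## 1. INTRODUCTION

A jump test has to decide whether a return is too large for the current volatility. That volatility must be inferred from the neighboring returns. If it moves quickly, it can rise and fall again while these returns happen to stay small, and the one large return in the middle then looks like a jump. Christensen, Oomen and Podolskij (2014) give empirical evidence that bursts of volatility are often classified as jumps.

Lee and Ploberger (2009) identified $\sqrt{\ln n/n}$ as the optimal rate for detecting a jump (see also Lee, Loretan and Ploberger, 2013). They assume that log-volatility has a bounded diffusion coefficient. They estimate the volatility from a window of order $\ln n$, and they argue that so short a window protects the test against rapid changes in volatility. Their lower bound uses constant volatility, for which the sharp constant $\sqrt2$ is classical (see Ingster, 1997).

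Related work concerns particular statistics. Palmes and Woerner (2013a,b) study the maximum test of Lee and Mykland (2008) under Hölder continuous volatility, and find how large a volatility jump it tolerates. Ma and Feng (2026) combine that test with a power variation test under Itô volatility with leverage. In a different direction, Zhang (2026) obtains jump processes as limits of continuous diffusions with heavy-tailed bursts of activity.

We ask how far the assumption of Lee and Ploberger can be relaxed when any test may be used. In the class defined below, their rate survives exactly as long as the diffusion coefficient of log-volatility is $O(\sqrt n/\ln n)$. We find the sharp constant at this scale, for arbitrary non-anticipating coefficients and leverage, and the new rate in a range above it. To our knowledge, neither the threshold nor these bounds were known. For the sample sizes $72\le n\le 8640$ that they simulate, $\sqrt n/\ln n$ runs only from about 2 to about 10.

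## 2. LOCAL POWER BOUNDS

The null model is
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad d\ln\sigma_t=C_t\,dt+D_t\,dV_t,\qquad d\langle W,V\rangle_t=\rho_t\,dt .$$
Here $X_0=0$, and $W,V$ are Wiener processes for a common filtration. The coefficients are non-anticipating and may depend on $n$. Write $L=\ln n$ and fix a constant $B\ge1$. For $\kappa>0$ and $\bar\rho\in[0,1]$, let $\mathcal H_n(\kappa,\bar\rho)$ be the class of all such models with
$$|D_t|\le\frac{\kappa\sqrt n}{L},\qquad|\rho_t|\le\bar\rho,\qquad|C_t|\le\frac{B\kappa n}{L^{3/2}},\qquad|\mu_t|\le B\sigma_t .$$
After localization, the setting of Lee and Ploberger corresponds to $\kappa$ of order $L/\sqrt n$.

The alternative with a *jump of size $c$* is
$$X_t+c\,\sigma_\tau\sqrt{L/n}\;\mathbf 1(t\ge\tau),$$
where $\tau$ is uniform on $[0,1]$ and independent of everything else. We observe the process at the times $i/n$, $0\le i\le n$. The laws of the data without and with the jump are $P_n$ and $Q_n$.

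We now define the constant. Let $\varphi_a$ denote the law $N(0,e^{-2a})$ and also its density. Let $\mathcal C_b$ be the set of all laws of $Y_1$, where
$$Y_t=Z_t+\int_0^t\beta_s\,ds,\qquad|\beta_s|\le b,$$
with $Z$ a Wiener process on some filtered space and $\beta$ non-anticipating. This is the set of drift distortions used by Chen and Epstein (2002). With KL denoting the Kullback–Leibler divergence, put
$$K(a,b)=\inf_{q\in\mathcal C_b}\mathrm{KL}(\varphi_a\|q),\qquad\pi(a)=\inf\{p>0:K(a,\bar\rho p)<p^2/2\},$$
and
$$A(u)=\int_0^u\pi(a)\,da,\qquad\Gamma(\kappa,\bar\rho)^2=\max_{u\ge0}\,2e^{2u}\Big(1-\frac{2A(u)}{\kappa}\Big).\tag{1}$$
Without leverage the formula is explicit, since then $\pi$ equals
$$\pi_0(a)=\sqrt{2a-1+e^{-2a}} .$$
For example, $\Gamma(\kappa,0)$ is about $1.67$, $1.93$ and $2.51$ for $\kappa=1/2$, $1$ and $2$. Appendix A collects the properties of $\pi$ and $\Gamma$.

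It is useful to note that $c<\Gamma$ or $c>\Gamma$ according as
$$I(c)=\min_{u\ge0}\Big\{\frac{2A(u)}{\kappa}+\frac{c^2e^{-2u}}2\Big\}\tag{2}$$
is smaller or larger than one. Informally, $n^{-2A(u)/\kappa}$ is the probability that log-volatility rises by $u$ and comes back without leaving a trace in the returns. The second term in (2) accounts for the large return at the top of this excursion. The sample offers about $n$ opportunities for such an event.

We will establish three claims.

1. For fixed $\kappa$, the detection boundary over $\mathcal H_n(\kappa,\bar\rho)$ is $\Gamma(\kappa,\bar\rho)$.
2. If
$$\kappa=\kappa_n\to\infty,\qquad\kappa_n=o(L^{3/2}),\tag{3}$$
the boundary is $e^{(1+o(1))U_n}$ for every $\bar\rho$, where $U_n=(9\kappa_n^2/32)^{1/3}$.
3. For fixed $\kappa$, a rule that must recognize the jump when it occurs has the larger boundary $\Gamma(2\kappa,\bar\rho)$.

We begin with the lower bounds.

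**THEOREM 2.1.** *In each of the following cases the total variation distance between $P_n$ and $Q_n$ tends to zero. Hence no test has nontrivial asymptotic power, even if the model is known.*

*(a) Fix $\kappa$, $\bar\rho$ and $0<c<\Gamma(\kappa,\bar\rho)$. The conclusion holds for a suitable sequence of models in $\mathcal H_n(\kappa,\bar\rho)$ with $\mu=0$ and with $|\ln\sigma_t|$ bounded by a constant independent of $n$.*

*(b) Fix $\kappa,\theta>0$ and $0<c<\Gamma(\kappa,0)$. The conclusion holds if $\mu=0$, $V$ is independent of $W$, and $\ln\sigma$ is the stationary solution of*
$$d\ln\sigma_t=-\theta D^2\ln\sigma_t\,dt+D\,dV_t,\qquad D=\kappa\sqrt n/L .$$

*(c) Assume (3) and let $c=e^{(1-\varepsilon)U_n}$, with $\varepsilon\in(0,1)$ fixed. The conclusion holds for a suitable sequence of models in $\mathcal H_n(\kappa_n,0)$.*

The model in (b) is a standard fast mean-reverting volatility model (Fouque, Papanicolaou and Sircar, 2000). In (a), the leverage of the least favorable models may vary within a sampling interval.

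In all proofs we measure time in sampling intervals and multiply $X$ by $\sqrt n$, keeping the same letters. Time then runs over $[0,n]$, and with $v=\kappa/L$ the bounds become
$$|D_t|\le v,\qquad|C_t|\le Bv/\sqrt L,\qquad|\mu_t|\le B\sigma_t/\sqrt n .$$
We write
$$r_j=X_j-X_{j-1},\qquad z_j=W_j-W_{j-1},\qquad M_t=v^{-1}\int_0^tD_s\,dV_s .$$
The jump adds $c\sigma_\tau\sqrt L$ to one return. We often use the exponential inequality for a continuous local martingale $N$ with $N_0=0$:
$$P\Big(\sup_{t\le T}|N_t|\ge x,\ \langle N\rangle_T\le y\Big)\le2e^{-x^2/(2y)} .\tag{4}$$

The first lemma is the second moment argument of Lee and Ploberger, combined with the usual truncation of the likelihood ratio (Ingster, 1997).

**LEMMA 2.2.** *Let $P_n$ be the law of a Markov chain $Y_0,\dots,Y_N$ with kernel $P$. Let $Q_n$ be the law obtained by using a kernel $Q$ in one uniformly chosen step. Suppose that a kernel $Q'$ satisfies $Q'\le Q$ and $Q'\le\Lambda P$, where $\Lambda/N\to0$. Suppose also that the $P_n$-expected total mass of $Q'(Y_{k-1},\cdot)$ tends to one, uniformly in $k$. Then the total variation distance between $P_n$ and $Q_n$ tends to zero.*

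*Proof.* Let $\lambda_k\in[0,\Lambda]$ be the density of $Q'(Y_{k-1},\cdot)$ with respect to $P(Y_{k-1},\cdot)$, evaluated at $Y_k$. Put $\bar\lambda=N^{-1}\sum_k\lambda_k$, so that $Q_n\ge\bar\lambda P_n$. Under $P_n$, the conditional mean of $\lambda_k$ given the past is at most one, and its expectation tends to one. The conditional variance is at most $\Lambda$. For every event $F$ we therefore have
$$P_n(F)-Q_n(F)\le E|\bar\lambda-1|\le\sqrt{\Lambda/N}+o(1).\qquad\square$$

An *episode* is a model on $[0,T]$, where $T=O(L)$ is an integer, with $\sigma_0=1$, $\mu=C=0$, $|D|\le v$ and $|\rho|\le\bar\rho$. Let $\mathcal N_{T,j}$ be the law of $T$ independent standard normal variables with $c\sqrt L$ added to the $j$-th. A sequence of episodes *imitates a jump of size $c$* if there are a fixed $\eta>0$, indices $j_0$ and measures $Q'\le\mathcal N_{T,j_0}$ with total mass tending to one such that
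$$Q'\le n^{1-\eta}\,P\big((r_1,\dots,r_T)\in\cdot\,,\ \sigma_T=1\big).\tag{5}$$
Both $c$ and $\kappa$ may depend on $n$ here.

**LEMMA 2.3.** *If such episodes exist, there are models in $\mathcal H_n(\kappa,\bar\rho)$ with $\mu=0$ and $|\ln\sigma|\le2v\sqrt{TL}$ for which the total variation distance between $P_n$ and $Q_n$ tends to zero.*

*Proof.* Freeze $\sigma$ for the rest of the episode if $|\ln\sigma|$ reaches $2v\sqrt{TL}$. By (4), this has probability at most $2n^{-2}$. So (5) remains true after removing mass at most $2/n$ from $Q'$. After time $T$, set $D=0$ and steer $\ln\sigma$ back to zero with a drift of size $v/\sqrt L$. The prolonged episode lasts at most $T'=O(L^{3/2})$ steps.

Cut the sample into $N=\lfloor n/h\rfloor$ blocks of length $h=\lceil L^2\rceil$. Independently in each block, run one prolonged episode with probability $1/L$, starting at a uniform position $s\in\{0,\dots,h-T'\}$. At all other times let $\sigma=1$. The observations left over at the end contain the jump with vanishing probability and can be ignored.

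Let $P$ be the law of the returns in a block, and $Q$ their law given that the block contains the jump. Let $Q'_s$ be $Q'$ placed on the coordinates $s+1,\dots,s+T$, with independent standard normal variables on the others. By (5),
$$Q'_s\le n^{1-\eta}Lh\,P .$$
A block has constant volatility with probability at least $1-1/L$, so
$$Q\ge(1-1/L)\,h^{-1}\sum_sQ'_s .$$
The mass of the right side tends to one. Lemma 2.2 applies with $\Lambda=n^{1-\eta}Lh$. $\square$

*Proof of Theorem 2.1.* Appendix B constructs the episodes needed for (a) and (c), and verifies the conditions of Lemma 2.2 for (b). For fixed $\kappa$, the bound $2v\sqrt{TL}$ is $O(1)$. $\square$

The construction suggests a test. An excursion of volatility is least likely when it must stay invisible on both sides of the large return. We therefore count a return only if its surroundings look like a homogeneous normal sample.

Put
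$$m=\lceil L^{5/4}\rceil,\qquad\ell=\lfloor L^{1/2}\rfloor,\qquad\epsilon_n=L^{-1/10},\qquad\hat\sigma_i^2=\frac1m\sum_{j=i-m}^{i-1}r_j^2 .$$
For $m<i\le n-m$, the *sides* of $i$ are $\{i-m,\dots,i-1\}$ and $\{i+1,\dots,i+m\}$. Call a side *quiet* if $\hat\sigma_i>0$ and, on every run of $\ell$ consecutive indices in it, the empirical distribution function of $r_j/\hat\sigma_i$ is uniformly within $\epsilon_n$ of the standard normal distribution function $\Phi$. Our statistic is
$$S_n=\max\{r_i^2/\hat\sigma_i^2:\text{ both sides of }i\text{ are quiet}\},$$
with $S_n=0$ if there is no such $i$. It does not depend on $\kappa$, $\bar\rho$ or $B$.

## 3. CRITICAL VALUES AND POWER OF THE TESTS

The critical value has to account for every way in which the coefficients can react to the past. The next lemma does so for one sampling interval. It uses the duality between reverse information projections and variables of expectation at most one, which is central in Grünwald, de Heide and Koolen (2024).

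**LEMMA 3.1.** *Let $a>0$ and $0<p<\pi(a)$. There is a bounded Lipschitz function $f$, depending only on $a,p,\bar\rho$, such that $\int f\,d\varphi_a>p^2/2$ and*
$$E\Big[\exp\Big(\pm p(M_j-M_{j-1})-\frac{p^2}2+f(z_j)\Big)\,\Big|\,\mathcal F_{j-1}\Big]\le1\tag{6}$$
*for both signs, every $j$ and every model in $\mathcal H_n(\kappa,\bar\rho)$.*

*Proof.* For $p<p'<\pi(a)$ we have $K(a,\bar\rho p)\ge K(a,\bar\rho p')\ge p'^2/2>p^2/2$. The Donsker–Varadhan formula can be written as
$$\mathrm{KL}(\varphi_a\|q)=\sup_f\Big\{\int f\,d\varphi_a+1-\int e^f\,dq\Big\},$$
where $f$ ranges over the bounded Lipschitz functions. The expression in braces is concave and continuous in $f$ for the supremum norm, and affine and weakly continuous in $q$. By Lemma A.1, $\mathcal C_{\bar\rho p}$ is convex and weakly compact. Under these conditions the minimax theorem of Sion (1958) allows us to exchange the infimum over $q$ and the supremum over $f$.

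So some $f$ satisfies $\int f\,d\varphi_a+1-s>p^2/2$, where $s=\sup_q\int e^f\,dq$. Replace $f$ by $f-\ln s$. Since $-\ln s\ge1-s$, we obtain
$$\int f\,d\varphi_a>p^2/2,\qquad\int e^f\,dq\le1\quad\text{for all }q\in\mathcal C_{\bar\rho p}.$$

Since $d\langle M\rangle_t\le dt$, the factor $\exp(\pm p(M_j-M_{j-1})-p^2/2)$ is at most the stochastic exponential of $\pm pM$ over $[j-1,j]$. Use that exponential as a density, after conditioning on any event of positive probability in $\mathcal F_{j-1}$. By Girsanov's theorem, $W$ acquires a drift bounded by $\bar\rho p$. The law of $z_j$ then lies in $\mathcal C_{\bar\rho p}$, and (6) follows. $\square$

**THEOREM 3.2.** *Fix $\kappa$, $\bar\rho$ and $\Gamma(\kappa,\bar\rho)<c_0<c$. Reject when $S_n>c_0^2L$. Uniformly over $\mathcal H_n(\kappa,\bar\rho)$, the rejection probability tends to zero under the null and to one under a jump of size $c$.*

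*Proof.* See Appendix C. $\square$

In the model of Theorem 2.1(b), a Gaussian tail bound on each sampling interval gives $\sup_t|\ln\sigma_t|\le\text{const}\cdot\sqrt L$ with probability tending to one. On this event the model agrees with a member of $\mathcal H_n(\kappa,0)$, provided $B$ is large. So $\Gamma(\kappa,0)$ is also the exact boundary in that fully specified model.

For still faster volatility, a two-sided version of the statistic of Lee and Ploberger gives the right exponent. Its window is shorter than theirs.

**THEOREM 3.3.** *Assume (3), fix $\varepsilon\in(0,1)$, and now let*
$$m=\Big\lceil\frac{3L}{4U_n}\Big\rceil,\qquad\tilde\sigma_i^2=\frac1{2m}\sum_{0<|j-i|\le m}r_j^2 .$$
*Reject when $\max_{m<i\le n-m}r_i^2/\tilde\sigma_i^2>e^{(2+\varepsilon)U_n}L$. Uniformly over $\mathcal H_n(\kappa_n,1)$, the rejection probability tends to zero under the null and to one under a jump of size $e^{(1+\varepsilon)U_n}$.*

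*Proof.* See Appendix D. $\square$

For example, let $v$ be fixed, so that log-volatility may change by a constant amount per observation. In the original units, the detection boundary is then
$$\frac{\sigma_\tau}{\sqrt n}\exp\Big\{(1+o(1))\Big(\frac{9v^2}{32}\Big)^{1/3}(\ln n)^{2/3}\Big\}.$$

**COROLLARY 3.4.** *Let $\kappa_n$ be any positive sequence. Call $c$ detectable if some test has both error probabilities tending to zero uniformly over $\mathcal H_n(\kappa_n,\bar\rho)$. Some fixed $c$ is detectable if and only if $\kappa_n$ is bounded. Every fixed $c>\sqrt2$ is detectable if and only if $\kappa_n\to0$.*

*Proof.* The classes increase with $\kappa$. By Lemma A.1, $\Gamma>\sqrt2$, with limit $\sqrt2$ as $\kappa\to0$ and $\infty$ as $\kappa\to\infty$. Theorem 3.2 gives both "if" statements. Theorem 2.1(a), applied along subsequences on which $\kappa_n$ exceeds a fixed $\kappa$, gives the converses. $\square$

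These are first-order results. The critical values require the bounds that define the null, and the tuning constants of $S_n$ were chosen for the proof rather than for small samples.

## 4. POWER OF THE BACKWARD-LOOKING TESTS

The tests of Lee and Ploberger (2009) and Lee and Mykland (2008) compare each return with earlier returns only. For every window length and critical value, both belong to the following class.

**DEFINITION 4.1.** *A backward-looking test flags the index $i$ when $|r_i|>G_{n,i}(|r_1|,\dots,|r_{i-1}|)$, where $G_{n,i}$ is measurable, has values in $[0,\infty]$, and is nondecreasing in each argument. It rejects when some index is flagged.*

Ignoring the later returns costs as much as doubling the volatility of volatility. Let $i(\tau)$ be the index of the return that contains the jump.

**THEOREM 4.2.** *Fix $\kappa$ and $\bar\rho$.*

*(a) If $0<c<\Gamma(2\kappa,\bar\rho)$, there is a sequence of models in $\mathcal H_n(\kappa,\bar\rho)$ with the following two properties. Under the alternative, every stopping time $\nu$ of the observed returns satisfies $P(\nu=i(\tau))\to0$. The power of every backward-looking test is at most its size plus $o(1)$.*

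*(b) If $c>\Gamma(2\kappa,\bar\rho)$, there is a stopping time $\nu$ with $P(\nu\le n)\to0$ under the null and $P(\nu=i(\tau))\to1$ under the alternative, uniformly over $\mathcal H_n(\kappa,\bar\rho)$.*

*Proof.* (a) Choose $u^*>0$ with $A(u^*)/\kappa+c^2e^{-2u^*}/2<1$. Use the episode of Appendix B.1, but end it at its central step $j_0$. Only the ascent and the central step now contribute to the likelihood ratio. This gives (5) with $T=j_0$ and without the condition $\sigma_T=1$.

Build the blocks as in Lemma 2.3. For all but $o(n)$ indices $i$, an episode can have its central step at $i$. For these $i$, the law of $(r_1,\dots,r_i)$ given $i(\tau)=i$ dominates a measure of mass $1-o(1)$ that is at most $n^{1-\eta}Lh$ times the null law. Hence
$$P(\nu=i(\tau))\le o(1)+n^{-\eta}Lh\sum_iP_n(\nu=i)\to0 .$$

For a backward-looking test, let $\nu$ be the first flag, and compare the same path with and without the jump. With probability tending to one the jump increases $|r_{i(\tau)}|$, and then it creates no flag at any other index. In that case it can turn acceptance into rejection only if $\nu=i(\tau)$.

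(b) Take $\Gamma(2\kappa,\bar\rho)<c_0<c$. In the notation of Section 2, let $\nu$ be the first $i$ whose left side is quiet and for which $r_i^2>c_0^2L\hat\sigma_i^2$. Repeat Appendix C using the left side only. The sole change is that $2A/\kappa$ becomes $A/\kappa$. $\square$

Since $\Gamma(2\kappa,\bar\rho)>\Gamma(\kappa,\bar\rho)$, no choice of window makes either of the two existing tests optimal over the class.

A logarithmic window also has a cost under constant volatility. For a window of length $\lambda L$, equation (12) of Lee and Ploberger (2009) gives a critical value asymptotic to $\lambda(e^{2/\lambda}-1)L$. This exceeds the value $2L$ stated there, although it does not affect their rate.

## APPENDIX A. PROPERTIES OF THE DETECTION CONSTANT

**LEMMA A.1.**

*(i) The set $\mathcal C_b$ is convex and weakly compact.*

*(ii) The function $\pi$ is nondecreasing on $[0,\infty)$. For $a>0$ we have $0<\pi(a)\le\pi_0(a)$, with equality on the right if and only if $\bar\rho=0$.*

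*(iii) The constant $\Gamma(\kappa,\bar\rho)$ is finite, exceeds $\sqrt2$, and is strictly increasing in $\kappa$. It tends to $\sqrt2$ as $\kappa\to0$ and to $\infty$ as $\kappa\to\infty$. If $\bar\rho>0$, then $\Gamma(\kappa,\bar\rho)>\Gamma(\kappa,0)$.*

*Proof.* (i) A coin tossed at time zero gives convexity. The laws of the pairs $(Z,Y)$ are tight on $C[0,1]^2$. In any weak limit, $Y-Z$ starts at zero and is $b$-Lipschitz, and $Z$ is a Wiener process whose increments are independent of the past of $(Z,Y)$. So the limit has the same form.

(ii) For $0\le a<a'$, define $\delta\in(0,1]$ by
$$e^{-2a}=(1-\delta)e^{-2a'}+\delta .\tag{7}$$
Let $Z'$ be an independent Wiener process. The operation $Y\mapsto\sqrt{1-\delta}\,Y+\sqrt\delta\,Z'$ maps $\mathcal C_b$ into itself and $\varphi_{a'}$ to $\varphi_a$. It cannot increase KL, so $K(a,b)\le K(a',b)$. Hence $\pi$ is nondecreasing.

Since $K(a,b)\le K(a,0)=\pi_0(a)^2/2$, we have $\pi\le\pi_0$, with equality for $\bar\rho=0$. If $\pi(a)=0$, there are $q_k\in\mathcal C_{1/k}$ with $\mathrm{KL}(\varphi_a\|q_k)\to0$. These laws converge weakly to both $\varphi_a$ and $\varphi_0$, so $a=0$.

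Now let $a,b>0$. Let $q\in\mathcal C_b$ come from the drift that is zero until time $1/2$ and equals $-\operatorname{sign}(Y_{1/2})\min(b,|Y_{1/2}|)$ afterwards. The function $\varphi_a/\varphi_0$, smoothed by a centered normal law, is even and strictly decreasing in $|x|$. Therefore $\int(\varphi_a/\varphi_0)\,dq>1$. The right derivative of $\mathrm{KL}(\varphi_a\|(1-t)\varphi_0+tq)$ at $t=0$ is $1-\int(\varphi_a/\varphi_0)\,dq<0$. So $K(a,b)<\pi_0(a)^2/2$. For $\bar\rho>0$, the choice $b=\bar\rho\,\pi_0(a)/2$ gives $\pi(a)<\pi_0(a)$.

(iii) By (ii), $A$ is continuous, strictly increasing and unbounded, and $A(u)=O(u^2)$ at zero. So the maximum in (1) exceeds 2 and is attained at some $u>0$ with $A(u)<\kappa/2$. The claims now follow from (1) and (ii). $\square$

## APPENDIX B. THE PROOF OF THEOREM 2.1

All three parts change the measure so that log-volatility follows a prescribed path, as is usual in large deviation lower bounds (Freidlin and Wentzell, 1998). The additional task is to make the returns follow the law of the alternative at the same time.

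In B.1 and B.2, use (2) to fix $u^*>0$ and $\eta>0$ with
$$\frac{2A(u^*)}{\kappa}+\frac{c^2e^{-2u^*}}2<1-3\eta .\tag{8}$$
The number $\epsilon>0$ is then chosen small in terms of these constants.

### B.1. Part (a)

*One sampling interval.* Let $a\in[0,u^*]$ and $p=\pi(a+\epsilon)+\epsilon$. By the definition of $\pi$, there is a process $Y=Z+\int\beta\,dt$, under a measure that we call $\tilde P$, with
$$|\beta|\le\bar\rho p,\qquad\mathrm{KL}(\varphi_{a+\epsilon}\|\text{law of }Y_1)<p^2/2 .$$
Adjoin independent Wiener processes $Z'$ and $Z''$. Take $\delta$ from (7) with $a'=a+\epsilon$, and put
$$W=\sqrt{1-\delta}\,Y+\sqrt\delta\,Z',\qquad V_t=pt+\int_0^t\frac\beta p\,dZ+\int_0^t\sqrt{1-\frac{\beta^2}{p^2}}\,dZ'' .$$
Define $P$ by $d\tilde P/dP=\exp(pV_1-p^2/2)$. By Girsanov's theorem, $W$ and $V$ are Wiener processes under $P$. Their correlation $\sqrt{1-\delta}\,\beta/p$ is at most $\bar\rho$ in absolute value.

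For $|w|\le1$, let $\zeta_w=\int_0^1e^{wV_t}\,dW_t$, and let $q_w$ be its density under $\tilde P$. The argument following (7) gives
$$\mathrm{KL}(\varphi_a\|q_0)<p^2/2 .\tag{9}$$

Write $V^*=\sup_{t\le1}|V_t|$. Under $\tilde P$, given everything except $Z'$, the variable $\zeta_w$ is normal with mean $\sqrt{1-\delta}\int e^{wV}dY$ and variance $\delta\int e^{2wV}dt$. Its conditional density is thus at most $\delta^{-1/2}e^{V^*}$. On an event of probability at least $1/2$, both $V^*$ and the conditional mean are bounded by a constant independent of $w$. These two facts give
$$|\ln q_w(x)|\le\text{const}\cdot(1+x^2).$$
Since $\tilde E\exp(V^{*2}/4+V^*)<\infty$, Bayes' formula and Jensen's inequality give
$$\tilde E[V^{*2}\mid\zeta_w=x]\le4\ln\frac{\text{const}}{q_w(x)}\le\text{const}\cdot(1+x^2).$$
As $w\to0$, the conditional mean and variance converge in probability. By dominated convergence, $q_w(x)$ and $\tilde E[V_1\mid\zeta_w=x]$ converge to their values at $w=0$ for every $x$.

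For $u\in\mathbb R$, define a probability measure $R_{u,w}$ by
$$\ln\frac{dR_{u,w}}{dP}=pV_1+\chi,\qquad\chi=\ln\frac{\varphi_u(\zeta_w)}{q_w(\zeta_w)}-\frac{p^2}2 .\tag{10}$$
Under $R_{u,w}$, the variable $e^u\zeta_w$ is exactly standard normal. Conditional laws given $\zeta_w$ are the same as under $\tilde P$. By the bounds above, the second moments of $V_1$ and $\chi$ under $R_{u,w}$ are bounded for $u$ in compact sets. Uniformly on such sets, as $w\to0$,
$$E_{R_{u,w}}V_1\to s(u)=\int\tilde E[V_1\mid\zeta_0=x]\,\varphi_u(x)\,dx,$$
$$E_{R_{u,w}}\chi\to-g(u)=\mathrm{KL}(\varphi_u\|q_0)-p^2/2 .$$
Differentiation under the integral shows that $s$ and $g$ are continuously differentiable. Since $\mathrm{KL}(R_{u,w}\|P)\ge0$, we have $ps\ge g$. By (9), $g(a)>0$. Hence $s$ and $g$ are both positive on an open interval around $a$, which we take to have radius at most $\epsilon$.

*Ascent and descent.* By compactness, there is a partition $0=a_0<\dots<a_{\bar k}=u^*$ in which every closed cell lies in one of these intervals. Let $p_k,s_k,g_k$ belong to the $k$-th cell, and call its pair $(W,V)$ a step of type $k$. For $x$ in that cell, $p_k\le\pi(x+2\epsilon)+\epsilon$. Therefore
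$$\sum_kp_k(a_k-a_{k-1})\le A(u^*+2\epsilon)+\epsilon u^* .\tag{11}$$
Let $t_k=\int_{a_{k-1}}^{a_k}du/s_k(u)$ and $N_k=\lfloor t_k/v\rfloor$. The episode begins with the following steps, which are independent under $P$:

1. For $k=1,\dots,\bar k$, a stage of $N_k$ steps of type $k$ with $D=v$.
2. One central step, with index $j_0$ and $D=0$.
3. For $k=\bar k,\dots,1$, a stage of $N_k$ steps of type $k$ with $D=-v$.

This takes $T_1=O(L)$ steps. Put $u_j=\ln\sigma_j$. In a noncentral step, $r_j=e^{u_{j-1}}\zeta_{\pm v}$ and $u_j=u_{j-1}\pm vV_1$, where $\zeta$ and $V$ belong to that step.

Define a measure $R$ by drawing each noncentral step from the corresponding $R_{u_{j-1},\pm v}$. In the central step, change the density of the return from $N(0,e^{2u_{j_0-1}})$ to $N(c\sqrt L,1)$. Under $R$, the returns have exactly the law $\mathcal N_{T_1,j_0}$.

As long as $u_{j-1}\in[-1,u^*+1]$, the increment $u_j-u_{j-1}$ in a stage of type $k$ has conditional mean $\pm v(s_k(u_{j-1})+o(1))$ under $R$. Its conditional variance is $O(v^2)$. By Doob's inequality, the martingale part is uniformly $O_R(\sqrt v)$ over the stage. Gronwall's lemma, applied stage by stage, shows that $u_j$ follows the solution of $\dot u=\pm s_k(u)$, with time step $v$, uniformly up to $o_R(1)$. So each stage traverses its cell, the height at the central step tends to $u^*$, and $u_{T_1}\to0$, all in $R$-probability.

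Now sum (10) over a stage. The terms $p_kV_1$ telescope to $p_k(a_k-a_{k-1}+o_R(1))/v$. The terms $\chi$ have negative conditional means near the cell, and their martingale part is $O_R(\sqrt L)$. The central step contributes
$$u_{j_0-1}+\tfrac12e^{-2u_{j_0-1}}r_{j_0}^2-\tfrac12(r_{j_0}-c\sqrt L)^2=\big(\tfrac12c^2e^{-2u^*}+o_R(1)\big)L .$$
By (8) and (11), for small $\epsilon$ the event
$$F=\{dR/dP\le n^{1-2\eta},\ |u_{T_1}|\le\epsilon\}$$
satisfies $R(F)\to1$.

*Return to the initial level.* Add $T_2=\lceil\epsilon L\rceil$ steps in which $D=v$ and $V$ is independent of $W$, with $\ln\sigma$ absorbed at zero. Start from any point of $[-\epsilon,\epsilon]$. By symmetry, the probability of being absorbed in time without leaving $[-2\epsilon,2\epsilon]$ is at least
$$1-\Phi\big(\epsilon/(v\sqrt{T_2})\big)=n^{-\epsilon/(2\kappa^2)+o(1)} .$$
Given such a path, the returns are independent centered normal variables with standard deviations in $[e^{-2\epsilon},e^{2\epsilon}]$. Their density at $y$, divided by the standard normal density, is at least
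$$\exp\big(-2\epsilon T_2-(e^{4\epsilon}-1)|y|^2/2\big).$$
For small $\epsilon$ and large $n$, the product of these two bounds is at least $n^{-\eta}$ on $\{|y|^2\le2T_2\}$.

Let $Q'$ be the product of $R((r_1,\dots,r_{T_1})\in\cdot\,,F)$ and the standard normal law restricted to that set. Its mass tends to one, and it satisfies (5) with $T=T_1+T_2$. $\square$

### B.2. Part (b)

Put $u_t=\ln\sigma_t$ and use blocks of length $\lceil L^2\rceil$. Let $Y_0=u_0$, and let $Y_k$ consist of the returns in block $k$ and the value of $u$ at its end. This is a Markov chain. It is enough to apply Lemma 2.2 to it, since revealing these values can only increase the total variation distance. The incomplete last block contains the jump with vanishing probability, and otherwise has the same conditional law under both hypotheses.

Let $\gamma$ be the even function with $\gamma(0)=u^*$ that solves $\dot\gamma=-(\pi_0(\gamma)+\epsilon)$ on $t>0$ until it reaches zero, and vanishes afterwards. It has compact support, and
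$$\frac12\int\big(\dot\gamma^2+\pi_0(\gamma)^2\big)\,dt\le\int\dot\gamma^2\,dt=2A(u^*)+2\epsilon u^* .\tag{12}$$
Put $g_t=\gamma(v(t-\tau))$. For all but a fraction $O(1/L)$ of the positions $\tau$ in a block, $g$ is supported inside the block.

Fix such a $\tau$ and the initial value of $u$. Draw the path $u$ and the returns $r$ from the alternative, and let $R$ be the law of $(u+g,r)$. Let $P$ be the null law of the path and the returns. Since $g$ vanishes at the end of the block, $R$ gives $Y_k$ its law under the alternative.

Write
$$s_j^2=\int_{j-1}^je^{2u_t}dt,\qquad\tilde s_j^2=\int_{j-1}^je^{2(u_t+g_t)}dt,\qquad\psi=\dot g/v+\theta vg .$$
Apart from the jump, $r_j=s_j\xi_j$ with independent standard normal $\xi_j$. The Cameron–Martin formula gives, at the point $(u+g,r)$,
$$\ln\frac{dR}{dP}=\int\psi\,dV+\frac12\int\psi^2dt+\sum_j\Big(\ln\frac{\tilde s_j}{s_j}+\frac{r_j^2}{2\tilde s_j^2}-\frac{\xi_j^2}2\Big).$$
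The first term is $O_P(\sqrt L)$, and the second is $(2v)^{-1}\int\dot\gamma^2dt+O(1)$. Only $O(L)$ summands are nonzero, and for these $\tilde s_j/s_j=e^{g_j+O(v)}$. So the summands without the jump add up to $(2v)^{-1}\int\pi_0(\gamma)^2dt+O_P(\sqrt L)$. With a stationary initial value, $\sigma_\tau/s_{i(\tau)}\to1$ in probability. The remaining summand is therefore $(c^2e^{-2u^*}/2+o_P(1))L$.

By (8) and (12), $dR/dP\le n^{1-\eta}$ with $R$-probability tending to one, on average over the initial value and uniformly in $\tau$. Restrict $R$ to this event, project it on $Y_k$, and integrate over the admissible $\tau$. The resulting kernel $Q'$ satisfies Lemma 2.2 with $\Lambda=n^{1-\eta}$. $\square$

### B.3. Part (c)

Write $U=U_n$ and $m=\lceil3L/(4U)\rceil$. Condition (3) gives
$$U\to\infty,\qquad U=o(L),\qquad v=o(\sqrt U),\qquad mU\sim\tfrac34L,\qquad v^2m^2\sim2U .\tag{13}$$
Let $T=2m+1$, $j_0=m+1$ and $\lambda=1-\varepsilon/2$. In the episode, $V$ is independent of $W$, and $\ln\sigma=vV$ until its first zero after time $m+1$. Thereafter $\ln\sigma=0$.

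Let $g_t=\lambda U(t/m)^2$ on $[0,m]$, $g_t=\lambda U$ on $[m,m+1]$, and $g_t=g_{T-t}$ on $[m+1,T]$. By (13),
$$\frac1{2v^2}\int\dot g^2dt\sim\frac{\lambda^2L}2,\qquad\sum_{j=1}^T\max_{[j-1,j]}g\sim\frac{\lambda L}2 .$$
For a small fixed $\delta>0$, consider
$$F=\{-1\le vV_t-g_t\le\delta U\text{ on }[0,T],\ V_T\le0\}.$$
By the reflection principle, with $x=1/(v\sqrt T)$,
$$P\Big(\min_{t\le T}vV_t\ge-1,\ V_T\le0\Big)=2\Phi(x)-\Phi(2x)-\tfrac12\ge\text{const}\cdot L^{-3}.$$
By (4) and (13), the events $\{\max_{t\le T}vV_t>\delta U\}$ and $\{\int(\dot g/v)\,dV>\delta L\}$ have probability at most a negative power of $n$. Removing them and applying the Cameron–Martin formula yields
$$P(F)\ge n^{-\lambda^2/2-\delta-o(1)} .$$

On $F$ we have $vV_{m+1}>0\ge vV_T$, so $\sigma_T=1$. Given a path in $F$, the returns are independent centered normal variables. Their standard deviations satisfy
$$s_j\ge e^{-1},\qquad s_{j_0}\ge e^{\lambda U-1},\qquad\sum_j\ln s_j\le\big(\lambda/2+3\delta/2+o(1)\big)L .$$
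Let $Q'$ be the restriction of $\mathcal N_{T,j_0}$ to the set where $\sum_{j\ne j_0}y_j^2\le2T$ and $|y_{j_0}|\le2c\sqrt L$. Its mass tends to one, and on this set
$$\sum_jy_j^2/s_j^2=O(T)+O(Le^{-\varepsilon U})=o(L).$$
Comparing densities gives
$$Q'\le n^{\lambda+3\delta+o(1)}P\big((r_1,\dots,r_T)\in\cdot\,,\ \sigma_T=1\big).$$
For small $\delta$ this is (5). $\square$

## APPENDIX C. THE PROOF OF THEOREM 3.2

Here $m$, $\ell$ and $\epsilon_n$ are as in Section 2. All estimates are uniform over $\mathcal H_n(\kappa,\bar\rho)$. Put $e_j=r_j/\sigma_{j-1}-z_j$.

**LEMMA C.1.** *Under the null, with probability tending to one, every run of $\ell$ consecutive sampling intervals has the following two properties. The oscillation of $\ln\sigma$ over the run is at most $\epsilon_n$, and the sum of $|e_j|$ over the run is at most $\epsilon_n\ell$.*

*Proof.* The drifts are negligible in each of the following bounds. By (4), the first property fails on a given run with probability at most $2\exp(-\text{const}\cdot L^{13/10})$. In the same way, $|\sigma_t/\sigma_{j-1}-1|\le L^{-2/5}$ on $[j-1,j]$, except with probability $2\exp(-\text{const}\cdot L^{6/5})$.

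Where the latter bound holds, each of the $2^\ell$ signed sums
$$\sum_j\pm\int_{j-1}^j(\sigma_t/\sigma_{j-1}-1)\,dW_t$$
over a run has quadratic variation at most $\ell L^{-4/5}$. By (4), the probability that this bound holds and the sum exceeds $\epsilon_n\ell/2$ is at most $2\exp(-\text{const}\cdot L^{11/10})$. A union bound over runs and signs completes the proof. $\square$

*Choice of levels.* Since $I(c_0)>1$, we can fix $\epsilon\in(0,1)$ with
$$I'=(1-\epsilon)e^{-8\epsilon}I(c_0)>1 .$$
Choose $\bar a>\epsilon$ with $2A(\bar a-\epsilon)/\kappa\ge I(c_0)$. For each $a\in[\epsilon,\bar a]$, apply Lemma 3.1 with $p=(1-\epsilon)\pi(a)$. The inequality $\int f\,d\varphi_x>p^2/2$ persists for $x$ in an interval around $a$, which we take to have radius at most $\epsilon$.

By compactness, we obtain a partition $\epsilon=a_0<\dots<a_{\bar k}=\bar a$ of mesh at most $\epsilon$, and pairs $(p_k,f_k)$ satisfying (6), such that
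$$\min_{a_{k-1}\le x\le a_k}\int f_k\,d\varphi_x>\frac{p_k^2}2 .\tag{14}$$
Moreover, $p_k\ge(1-\epsilon)\pi(x-\epsilon)$ on the $k$-th cell. So for every $k^*\le\bar k$,
$$\sum_{k\le k^*}p_k(a_k-a_{k-1})\ge(1-\epsilon)A(a_{k^*}-\epsilon).\tag{15}$$

*Consequences of a quiet side.* Work on the event of Lemma C.1. Suppose that both sides of $i$ are quiet, and put $u_t=\ln(\sigma_t/\hat\sigma_i)$. We use this process only path by path, so it does not matter that it is not adapted. We have
$$z_j=e^{-u_{j-1}}\,r_j/\hat\sigma_i-e_j .$$
For a fixed bounded Lipschitz $f$, the functions $f(e^{-u}\,\cdot)$ with $u\ge0$ are uniformly bounded and uniformly Lipschitz. Quietness and Lemma C.1 therefore give
$$\frac1\ell\sum_{j\in J}f(z_j)=\int f\,d\varphi_{u_t}+o(1)\tag{16}$$
for every run $J$ in a side and every time $t$ covered by $J$ with $u_t\ge0$. The error has a deterministic bound.

Take $f(x)=e^{-x^2}$, for which $\int f\,d\varphi_u$ is strictly increasing in $u$. If $u_t>\epsilon$ throughout a side, then by (16) the average of $f(z_j)$ over its $m$ indices exceeds $\int f\,d\varphi_0$ by a positive constant. The $z_j$ are independent standard normal variables. By Hoeffding's inequality, the probability that any $m$ consecutive ones behave in this way is at most $ne^{-\text{const}\cdot m}\to0$. We may thus assume that $u_t\le a_0$ somewhere in $[i-m-1,i-1]$ and somewhere in $[i,i+m]$.

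*Size.* Suppose in addition that $|r_i|>c_0\sqrt L\,\hat\sigma_i$. Let $k^*$ be the largest $k$ with $a_k\le\min(u_{i-1},u_i)$, or zero if there is none.

The continuous path $u$ crosses each of the cells $1,\dots,k^*$ upwards on the left side and downwards on the right side. Choose non-overlapping crossing intervals during which it stays in the respective cell. Let $J_k^+$ and $J_k^-$ be the sets of indices $j$ for which $[j-1,j]$ lies in the upward and in the downward crossing interval of cell $k$.

By Lemma C.1, $|J_k^\pm|/\ell\to\infty$. Split these sets into runs and a remainder of fewer than $\ell$ indices. Then (14) and (16) give, for large $n$,
$$\sum_{j\in J_k^\pm}\big(f_k(z_j)-p_k^2/2\big)\ge0 .\tag{17}$$
The drift of $\ln\sigma$ over a side is $O(L^{-1/4})$, so
$$\pm\sum_{j\in J_k^\pm}(M_j-M_{j-1})\ge\frac{a_k-a_{k-1}-o(1)}{v}.\tag{18}$$
If $k^*<\bar k$, then $u_{i-1}\le a_{k^*}+2\epsilon$. Since $|e_i|\le\epsilon_n\sqrt L$, in this case we also have
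$$|z_i|\ge c_0e^{-a_{k^*}-3\epsilon}\sqrt L .\tag{19}$$

Consider the product
$$\Pi=\sqrt\epsilon\,e^{(1-\epsilon)z_i^2/2}\prod_{k\le k^*}\prod_{\pm}\prod_{j\in J_k^\pm}\exp\Big(\pm p_k(M_j-M_{j-1})-\frac{p_k^2}2+f_k(z_j)\Big).$$
If $k^*<\bar k$, then (15) and (17)–(19) give, with $x=a_{k^*}-\epsilon\ge0$,
$$\frac{\ln\Pi}{L}\ge(1-\epsilon)\Big(\frac{2A(x)}\kappa+\frac{c_0^2e^{-2x-8\epsilon}}2\Big)-o(1)\ge I'-o(1).$$
If $k^*=\bar k$, the same final bound follows from the choice of $\bar a$.

For any *deterministic* choice of $i$, $k^*$ and the disjoint index sets, each factor of $\Pi$ belongs to a different sampling interval and has conditional mean at most one. Hence $E\Pi\le1$. There are at most $n(\bar k+1)m^{4\bar k}=n^{1+o(1)}$ such choices. By Markov's inequality, the rejection probability is at most
$$o(1)+n^{1-I'+o(1)}\to0 .$$

*Power.* Condition on $\tau$ and let $i=i(\tau)$. We may assume $m<i\le n-m$. Put $s=\sigma_{i-m-1}$. On $[i-m-1,i+m]$,
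$$\sup_t|\ln(\sigma_t/s)|=O_P\big(v\sqrt m+vm/\sqrt L\big)=O_P(L^{-1/4}).$$
So $\sup_t|\sigma_t/s-1|\le L^{-1/5}$ with probability tending to one. By (4) and a union bound, the continuous parts of all $2m+1$ returns then satisfy $|r_j/s-z_j|\le L^{-1/6}$, again with probability tending to one. In particular, $\hat\sigma_i/s=1+O_P(L^{-1/6})$.

The empirical distribution function of $\ell$ independent standard normal variables differs from $\Phi$ by more than $x$ with probability at most $2e^{-2\ell x^2}$ (Massart, 1990). Apply this with $x=L^{-1/6}$ to the at most $2m$ runs. The empirical distribution functions of $r_j/\hat\sigma_i$ are then all within $O_P(L^{-1/6})=o_P(\epsilon_n)$ of $\Phi$. So both sides are quiet with probability tending to one. Finally, $r_i/\hat\sigma_i=(c+o_P(1))\sqrt L$, and the test rejects. $\square$

## APPENDIX D. THE PROOF OF THEOREM 3.3

We use the notation and the relations in (13). The main step limits how small a return can be relative to its volatility.

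**LEMMA D.1.** *For $0<\gamma<1$ there is a constant $K_\gamma$, depending only on $\gamma$ and $B$, such that for all $n\ge3$, all real $p$ and all models in $\mathcal H_n(\kappa,1)$,*
$$E\Big[e^{p(M_j-M_{j-1})-p^2/2}\,|r_j/\sigma_{j-1}|^{-\gamma}\,\Big|\,\mathcal F_{j-1}\Big]\le e^{K_\gamma(1+v)(1+v+|p|)} .$$

*Proof.* We may take $j=1$ and $\sigma_0=1$. As in Lemma 3.1, bound the first factor by the stochastic exponential of $pM$ and change the measure. Now $X$ has drift at most $(B+|p|)\sigma_t$, and $\ln\sigma$ has drift at most $(B+|p|)v$, in absolute value.

For $s>0$, let $G(s,x)=E|x+\sqrt s\,\xi|^{-\gamma}$ with $\xi$ standard normal. Then $G_s=G_{xx}/2$, and
$$|\partial_x^kG|\le\text{const}\cdot s^{-k/2}G\qquad(k\le4).\tag{20}$$
Indeed, by scaling it is enough to take $s=1$. Then $G$ is bounded below, and each derivative is bounded above in absolute value, by a multiple of $(1+|x|)^{-\gamma}$.

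Apply Itô's formula to $F_t=G(s_t,X_t)$ with $s_t=\sigma_t^2(1-t)$. The terms $-\sigma_t^2G_s$ and $\sigma_t^2G_{xx}/2$ cancel. The remaining drift is at most
$$(B+|p|)\sigma_t|G_x|+2v(B+|p|+v)s_t|G_s|+2v^2s_t^2|G_{ss}|+2v\sigma_ts_t|G_{sx}| .$$
By (20), this is at most $\alpha_tF_t$, where
$$\alpha_t=\text{const}\cdot(1+v)(1+v+|p|)(1-t)^{-1/2}.$$
Hence $F_t\exp(-\int_0^t\alpha_s\,ds)$ is a nonnegative local supermartingale on $[0,1)$. The function $\alpha$ is integrable, $F_0=E|\xi|^{-\gamma}$ is finite, and $\liminf_{t\uparrow1}F_t\ge|X_1|^{-\gamma}$. Fatou's lemma gives the claim. $\square$

*Size.* Choose $\gamma<1$ with $\gamma(1+\varepsilon/4)>1$, and fix $i$. For $k=1,\dots,m$, define the weights
$$w_{i-m-1+k}=k,\qquad w_{i+k}=-(m-k).$$
With sums over $0<|j-i|\le m$, summation by parts gives
$$\sum_jw_j(\ln\sigma_j-\ln\sigma_{j-1})=m\ln(\sigma_{i-1}\sigma_i)-\sum_j\ln\sigma_{j-1} .$$
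The drift contributes at most $Bvm^2/\sqrt L=o(L)$ to the left side.

Apply Lemma D.1 successively with $p_j=\gamma vw_j$. By (13),
$$\tfrac12\sum_jp_j^2\sim\tfrac13\gamma^2v^2m^3\sim\tfrac12\gamma^2L .$$
Also $|p_j|=O(\sqrt U)$ and $1+v=o(\sqrt U)$. So the exponents in the lemma add up to $o(mU)=o(L)$, and we obtain
$$E\Big[(\sigma_{i-1}\sigma_i)^{\gamma m}\prod_j|r_j|^{-\gamma}\Big]\le n^{1/2+o(1)} .$$
By the inequality between geometric and arithmetic means, $\prod_j|r_j|\le\tilde\sigma_i^{2m}$. Markov's inequality now gives
$$P\Big(\sqrt{\sigma_{i-1}\sigma_i}>e^{(1+\varepsilon/4)U}\tilde\sigma_i\Big)\le n^{\frac12-\frac32\gamma(1+\varepsilon/4)+o(1)}=o(1/n).\tag{21}$$

Since $U^2/(v^2L)\to\infty$, inequality (4) shows that, with probability tending to one, $\ln\sigma$ oscillates by at most $\varepsilon U/10$ on every sampling interval. A second application of (4) gives, with probability tending to one and for all $i$,
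$$|r_i|\le3\sqrt L\,e^{\varepsilon U/10}\sigma_{i-1}\le3\sqrt L\,e^{3\varepsilon U/20}\sqrt{\sigma_{i-1}\sigma_i}.$$
Together with (21), this yields
$$\max_i|r_i|/\tilde\sigma_i\le3\sqrt L\,e^{(1+2\varepsilon/5)U}<\sqrt L\,e^{(1+\varepsilon/2)U}$$
with probability tending to one.

*Power.* Condition on $\tau$, let $i=i(\tau)$ with $m<i\le n-m$, and put $s=\sigma_{i-m-1}$. On the window,
$$\sup_t|\ln(\sigma_t/s)|=O_P\big(v\sqrt m+vm/\sqrt L\big)=o_P(U).$$
So $|\ln(\sigma_t/s)|\le\varepsilon U/10$ there with probability tending to one. Stop the process when this bound fails and use the Itô isometry. This shows that $\tilde\sigma_i$ and the continuous part of $r_i$ are both $O_P(se^{\varepsilon U/10})$.

With probability tending to one, the jump is at least $s\sqrt L\,e^{(1+9\varepsilon/10)U}$. Hence $|r_i|/\tilde\sigma_i>\sqrt L\,e^{(1+\varepsilon/2)U}$ with probability tending to one, and the test rejects. $\square$
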